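# RANK AS AN EXPONENT: VC DIMENSIONS OF DEEP LOW-RANK NETWORKS WITH QUANTIZED ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounds on the VC dimension of deep low-rank networks usually treat rank as a discount on the number of parameters. We ask when a low-rank layer also limits what later layers can contribute, and answer this question for piecewise constant activations. For width $n$, polynomially bounded depth $L$ and arbitrary layer ranks $r_1,\dots,r_L$, the VC dimension has order
$$\min_{1\le j\le L}\big\{(r_1+\dots+r_j)\,n\log n+n^{r_j}\big\}.$$
At fixed rank $r\ge2$ it stops growing with depth, and we determine its ceiling to leading order. For the ReLU quantized to $p+1$ levels, which includes the Heaviside activation, the ceiling is $(1+o(1))(pn)^r/r!$. It is approached at depth of order $n^{r-1}/\log n$. The main ingredient is a rank-$r$ layer that can be iterated forever, without loss, on asymptotically as many states as an arrangement of $pn$ hyperplanes in $\mathbb R^r$ can have cells.

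## 1 INTRODUCTION

Two common ways to make a deep neural network cheaper are to lower the ranks of its weight matrices and to round its activations to a few levels. The VC dimension, which governs distribution-free sample complexity, measures how much capacity survives. This paper studies what happens when both restrictions are imposed.

For threshold networks with $W$ weights, Baum & Haussler (1989) proved the upper bound $\mathcal O(W\log W)$, and Sakurai (1993) and Maass (1994) found architectures attaining it. Bartlett et al. (1998; 2019) used bit extraction to obtain nearly tight bounds for piecewise linear activations. Baldi & Vershynin (2019) counted the Boolean functions of layered threshold networks and identified the effect of narrow layers. Wang & Scott (2022) bounded the VC dimension of one threshold layer, possibly of low rank, followed by an arbitrary Boolean function. Their bound is in terms of the cells of a hyperplane arrangement, and it is the closest predecessor of this work. For Heaviside networks on $\mathbb R^d$, Kong et al. (2025) record the upper bound $\min\{Ln^2\log(Ln),n^d\}$, up to constants, and remark that the benefit of large depth is unknown.

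Our starting point is Anonymous (n.d.), which bounds the VC dimension of rank-$r$ ReLU networks by $\mathcal O(nrL^2\log(nrL))$ and constructs networks with VC dimension $\Omega(nr)$. That paper treats piecewise polynomial activations of positive degree by counting the free variables of low-rank matrices. In degree zero, we find that this count gives only part of the answer. A low-rank layer must also keep apart the inputs that later layers have yet to classify.

**Our Contributions.**

- We construct a rank-$r$ layer that permutes $(1-o(1))(pn)^r/r!$ states, which is optimal (Theorem 2).
- We deduce the limiting VC dimension with its leading constant, together with the order of the depth needed to approach it (Theorem 3).
- We prove the min-cut formula of the abstract, with matching upper and lower bounds (Theorem 4).

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds, Section 5 compares architectures, and Section 6 concludes. Lemmas 2–7 are proved in the Appendix.

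## 2 PRELIMINARY

We write $\log$ for $\log_2$ and $\langle q\rangle=\{0,\dots,q-1\}$. Floors and residues of vectors are taken coordinatewise. We set $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise.

**Definition 1** (Step Activations). A *step function with $p$ breakpoints* is a nonconstant function $\psi$ that is constant on each of $(-\infty,t_1),[t_1,t_2),\dots,[t_p,\infty)$. The *quantized ReLU* is
$$Q_p(z)=\min\{p,\max\{0,\lfloor z\rfloor\}\}.$$
In particular, $Q_1$ is a shifted Heaviside function.

**Definition 2** (Networks and VC Dimension). Let $L\ge2$ and $\mathbf r=(r_1,\dots,r_L)$, where $1\le r_l\le n$ and $r_L=1$. A network with *rank profile* $\mathbf r$ maps $x_0\in\mathbb R^n$ to $\operatorname{sgn}(W_Lx_{L-1}+b_L)$, where
$$x_l=\psi(W_lx_{l-1}+b_l)\in\mathbb R^n\quad(1\le l<L),\qquad \operatorname{rank}W_l\le r_l .$$
Weights and biases are arbitrary reals. The VC dimension $V_\psi(n,\mathbf r)$ is the largest size of a set that these networks *shatter*, that is, label in every possible way. We write $V_\psi(n,r,L)$ when $r_1=\dots=r_{L-1}=r$.

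**Definition 3** (Stages). A *stage* of width $w$ is a map between Euclidean spaces of the form
$$z\mapsto u_0+\sum_{\nu=1}^w u_\nu\,\psi(f_\nu\cdot z+b_\nu).$$
A function on a product set is *additive* if it is a sum of functions of single coordinates.

Suppose $G_0:\mathbb R^n\to\mathbb R^{r_1}$ is affine and the maps $G_l:\mathbb R^{r_l}\to\mathbb R^{r_{l+1}}$ are stages of width at most $n$. Then $\operatorname{sgn}\circ\,G_{L-1}\circ\dots\circ G_0$ has rank profile $\mathbf r$, since its $l$-th weight matrix factors through $\mathbb R^{r_l}$. All our networks are built in this way.

**Remark 1.** We use three elementary facts about stages on finite sets.

1. One $\psi$-unit can replace a *threshold unit* $\mathbf 1[f\cdot z\ge\theta]$. Move the hyperplane slightly off the set, then shrink the argument around a jump of $\psi$.
2. If $g$ is affine and $\lfloor g\rfloor$ takes at most $q$ values, then $q$ threshold units compute any vector-valued function of $\lfloor g\rfloor$, by telescoping. Hence any additive map on $\langle q_1\rangle\times\dots\times\langle q_\rho\rangle$ is a stage of width at most $\sum q_i$.
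3. Once a stage outputs the desired label in $\{0,1\}$, one unit per layer carries it to the output through rank-one matrices.

## 3 UPPER BOUNDS OF VC DIMENSIONS

We use the following form of Warren's bound.

**Lemma 1** (Bartlett et al., 2019). *Any $N$ polynomials of degree at most $d$ in $w\le N$ real variables take at most $2(2eNd/w)^w$ sign patterns.*

The next theorem counts parameters up to layer $j$ and counts cells at layer $j$. Its extreme cases $j=L$ and $j=1$ are versions of the bounds of Baum–Haussler and Wang–Scott.

**Theorem 1.** *Let $\psi$ be a step function with $p$ breakpoints and let $V=V_\psi(n,\mathbf r)$. For every $1\le j\le L$,*
$$V\le\Phi_j+P_j\log(8pV),\qquad\text{where}\quad \Phi_j=\sum_{i=0}^{r_j}\binom{pn}{i},\quad P_j=3n\sum_{l\le j}r_l .$$
*In particular, if $p$ is fixed and $\Phi_j,P_j\le n^{\mathcal O(1)}$, then $V\le\Phi_j+\mathcal O(P_j\log n)$.*

*Proof.* We may assume $V\ge3n$. Fix a shattered set of size $V$, and fix the outputs of layer $l-1$ on it. Factor $W_l$ through $\mathbb R^{r_l}$. The outputs of layer $l$ are then determined by the signs of $Vnp$ polynomials of degree at most 2 in $w=3nr_l$ variables, where we allow repeated polynomials and unused variables. By Lemma 1 there are at most $2(4eVnp/w)^w\le(8pV)^w$ possibilities. So the first $j$ layers act on the set in at most $(8pV)^{P_j}$ ways.

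For any one network, the pre-activations of layer $j$ lie in an affine space of dimension at most $r_j$. The $pn$ breakpoint hyperplanes cut this space into at most $\Phi_j$ cells, so layer $j$ has at most $\Phi_j$ distinct outputs on the set. Points with equal outputs receive equal labels. Therefore $2^V\le(8pV)^{P_j}2^{\Phi_j}$.

Since $\log x\le2\sqrt x$, this inequality implies $V\le2\Phi_j+128pP_j^2$, which gives the last assertion. $\square$

## 4 LOWER BOUNDS OF VC DIMENSIONS

For fixed $r\ge2$, Theorem 1 with $j=1$ gives the ceiling $(1+o(1))(pn)^r/r!$. Each layer adds only $\mathcal O(n\log n)$ to the parameter bound. To approach the ceiling, a network must therefore keep its inputs apart through many layers.

A coordinate grid is easy to carry from layer to layer, but it has only about $(pn/r)^r$ points, which loses a factor $r^r/r!$. To recover this factor, almost every $r$-tuple of hyperplanes must meet in a vertex. The next layer sees only $r$ linear measurements of the resulting cells, and it must separate them again.

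### 4.1 SOME PRELIMINARY RESULTS

For $q\ge16$ put $K=\lfloor\frac14\log q\rfloor$, so that $K2^K\le\sqrt q$. A *strip* in $\langle q\rangle^\rho$ is a set $\langle q\rangle\times Y\times\{w\}$, where $Y$ is an interval of at most $K$ integers and $w\in\langle q\rangle^{\rho-2}$. The first lemma performs bit extraction without a spare dimension.

**Lemma 2.** *Let $\rho\ge2$. Every labeling of a union of $h\ge1$ disjoint strips is computed by $2h$ stages of width at most $3\rho q$, with all intermediate values in $\mathbb R^\rho$.*

The second lemma lets one stage act independently on distant clusters.

**Lemma 3.** *Let $o_1,\dots,o_J\in\mathbb R^r$ be distinct. Let $G_i:Z_i\to\mathbb R^r$ be computed by $w_i$ threshold units on a finite set $Z_i\subset\mathbb R^r$. For all sufficiently large $R$, and then for all vectors $v_i$, the map*
$$Ro_i+z\mapsto v_i+G_i(z)\qquad(1\le i\le J,\ z\in Z_i)$$
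*is computed by at most $J+\sum w_i$ threshold units.*

### 4.2 A LOSSLESS LOW-RANK LAYER

Call a matrix $A$ *admissible* if $A=N\Gamma$, where $N$ is rational and unit lower triangular and $\Gamma\in GL_r(\mathbb Z)$. Then $x\mapsto\lfloor Ax\rfloor$ is a bijection of $\mathbb Z^r$. This fact is familiar from lattice cube tilings and from integer transforms (Calderbank et al., 1998). We need a version that also nearly preserves a large cube.

**Lemma 4.** *Let $A$ be admissible and let $C\ge\|A\|_{\infty\to\infty}+r$. Let $t,m_0$ be positive integers such that $tA^{-1}$ is integral, and put $m=tm_0$. Write $x\in\langle m\rangle^r$ as $x=m_0b+c$ with $b\in\langle t\rangle^r$ and $c\in\langle m_0\rangle^r$. There are maps $\lambda_j:\langle t\rangle\to\mathbb R^r$ such that*
$$\zeta(x)=Ac+m_0\sum_{j=1}^r\lambda_j(b_j)$$
*lies in $[-Cm_0,\,m+Cm_0)^r$, and $x\mapsto\lfloor\zeta(x)\rfloor\bmod m$ permutes $\langle m\rangle^r$.*

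We will divide a layer into families of units. Family $\alpha$ reads its input with a vector $f_\alpha$ and writes its output along a vector $u_\alpha$. For an ordered set $B$ of $r$ families, let $F_B$ have rows $f_\alpha$ and let $U_B$ have columns $u_\alpha$, for $\alpha\in B$. The next lemma matches almost every set of writers with a set of readers.

**Lemma 5.** *Let $r\ge2$ and $\varepsilon>0$. For arbitrarily large $\kappa$ there exist vectors $u_\alpha,f_\alpha\in\mathbb Q^r$ indexed by $\kappa$ families, a collection $\mathcal B$ of at least $(1-\varepsilon)\kappa^r/r!$ distinct $r$-sets of families, each with a fixed order, and a bijection $B\mapsto B^*$ of $\mathcal B$, such that every $F_{B^*}U_B$ is admissible.*

**Theorem 2.** *Fix $r\ge2$ and $p\ge1$. As $n\to\infty$, there is a stage $\mathbb R^r\to\mathbb R^r$ of width at most $n$, with activation $Q_p$, that permutes a set of $(1-o(1))(pn)^r/r!$ points.*

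*Proof.* **Constants.** Fix $0<\varepsilon<1$ and apply Lemma 5 with $\kappa\ge3rp/\varepsilon$. Put $J=|\mathcal B|$ and $A_B=F_{B^*}U_B$. All the matrices $F_B$ are invertible. Fix an integer $C\ge r+\max_B\|A_B\|_{\infty\to\infty}$. Then fix an integer $t\ge2C/\varepsilon$ such that every $tA_B^{-1}$ is integral. None of these choices depends on $n$.

Let $m$ be the largest multiple of $pt$ satisfying
$$(1+3\varepsilon)\kappa m/p\le n. \tag{1}$$
Put $m_0=m/t$ and $\Delta=Cm_0$, so that $2\Delta\le\varepsilon m$. Let $\zeta_B$ and $\lambda_{B,j}$ be given by Lemma 4 for $A_B$.

**States.** Choose reals $\theta_\alpha$, and let $o_B$ solve $f_\alpha\cdot o_B=\theta_\alpha$ for $\alpha\in B$. If $\alpha\notin B$, then $o_B$ does not depend on $\theta_\alpha$. A generic choice therefore gives
$$f_\alpha\cdot o_B\ne\theta_\alpha\qquad(\alpha\notin B). \tag{2}$$
In particular, the points $o_B$ are distinct. Define
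$$Z_{B^*}=F_{B^*}^{-1}\zeta_B(\langle m\rangle^r),\qquad X=\bigcup_{B\in\mathcal B}(Ro_B+Z_B),$$
where $R$ is large and is chosen last. For $z\in Z_B$ put $y(z)=\lfloor F_Bz\rfloor$ and $x(z)=y(z)\bmod m$. By Lemma 4, $y(z)\in[-\Delta,m+\Delta)^r$, and $z\mapsto x(z)$ is a bijection from $Z_B$ to $\langle m\rangle^r$. Hence
$$T(Ro_B+z)=Ro_{B^*}+F_{B^*}^{-1}\zeta_B(x(z))$$
permutes $X$. For large $n$,
$$|X|=Jm^r\ge(1-\mathcal O_r(\varepsilon))\,(pn)^r/r!. \tag{3}$$

**Main units.** The function that clips $\lfloor s\rfloor$ to $[-\Delta,m+\Delta]$ is
$$\phi(s)=-\Delta+\sum_{i\in\langle (m+2\Delta)/p\rangle}Q_p(s+\Delta-ip).$$
Thus
$$G(\xi)=\sum_\alpha u_\alpha\,\phi(f_\alpha\cdot\xi-R\theta_\alpha)$$
is a stage of width at most $(1+\varepsilon)\kappa m/p$. For large $R$, (2) makes every family outside $B$ constant on the cluster $Ro_B+Z_B$. On this cluster, $G$ therefore equals $U_By(z)$ plus a constant.

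**Correction.** Write $y=y(z)$ and $x(z)=m_0b+c$. On the same cluster, $T-G$ equals a constant plus
$$U_B(c-y)+m_0F_{B^*}^{-1}\sum_j\lambda_{B,j}(b_j). \tag{4}$$
Put $\eta_j=\lfloor(F_Bz)_j/m_0\rfloor$. Then $c_j-y_j=-m_0\eta_j$ and $b_j=\eta_j\bmod t$. So (4) is additive in $\eta_1,\dots,\eta_r$, each of which takes at most $t+2C$ values. It does not depend on $R$.

By Remark 1 and Lemma 3, $T-G$ is computed on $X$ by $J+Jr(t+2C)=\mathcal O(1)$ units. By (1), $T$ is a stage of width at most $n$ when $n$ is large. Since $\varepsilon$ was arbitrary, (3) proves the theorem. $\square$

**Remark 2.** It follows that a recurrent network $h\mapsto Q_p(Wh+b)$ with $n$ units and $\operatorname{rank}W\le r$ can have $(1-o(1))(pn)^r/r!$ periodic states. This matches the cell count. Pals et al. (2024) use such cell counts to enumerate the fixed points of low-rank piecewise linear recurrent networks.

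### 4.3 THE CEILING

**Theorem 3.** *Fix $r\ge2$, $p\ge1$ and $\delta>0$. There is a constant $C_0$ such that, for all $n\ge C_0$ and all $L\ge C_0n^{r-1}/\log n$,*
$$(1-\delta)\frac{(pn)^r}{r!}\le V_{Q_p}(n,r,L)\le(1+\delta)\frac{(pn)^r}{r!}.$$
*If instead $L=o(n^{r-1}/\log n)$, then $V_{Q_p}(n,r,L)=o(n^r)$.*

*Proof.* The two upper bounds follow from Theorem 1 with $j=1$ and $j=L$.

For the lower bound, keep the construction of Theorem 2 and use $X$ as the input set. We store the points by iterating $T$, and we label one cluster at a time.

Add two distinct centers $o_{\rm work}$ and $o_{\rm out}$ lying on none of the hyperplanes $f_\alpha\cdot\xi=\theta_\alpha$. For large $R$, the stage $G$ is constant on any given finite cluster around $Ro_{\rm work}$ or $Ro_{\rm out}$. By Lemma 3, one stage can therefore do three things at once:

- apply $T$ on $X$;
- fix the two points $Ro_{\rm out}+\beta e_1$, where $\beta\in\{0,1\}$;
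- apply any map computed by $3rm$ threshold units on the work cluster.

Its width is at most $(1+\varepsilon)\kappa m/p+3rm+\mathcal O(1)$. This is at most $n$, by (1) and the choice of $\kappa$.

A *round* has two parts.

1. Choose a cluster $B$ holding the most points still in storage. For one stage, replace $T$ on this cluster by $Ro_B+z\mapsto Ro_{\rm work}+x(z)$. Up to a constant, this differs from $G$ by $x(z)-U_By(z)$, which is additive in $y(z)$. It costs at most $r(m+2\Delta)\le2rm$ units. These are available because the work cluster is empty.
2. Apply Lemma 2, with $q=m$ and $\rho=r$, to the whole grid in the work cluster. The last stage sends a point with label $\beta$ to $Ro_{\rm out}+\beta e_1$. This takes $2m^{r-2}\lceil m/K\rceil=\mathcal O(n^{r-1}/\log n)$ stages.

Stored points never collide, because $T$ is injective. Each round removes at least a fraction $1/J$ of them. After $\lceil J\ln(1/\varepsilon)\rceil$ rounds, at least $(1-\varepsilon)|X|$ points have reached the output cluster, where the first coordinate gives their labels.

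The motion in storage does not depend on the labels, so the same inputs reach the output cluster for every labeling. There are finitely many labelings and stages, and all maps in cluster coordinates are independent of $R$. One value of $R$ therefore serves for all of them. We have shattered $(1-\varepsilon)|X|$ points at depth $\mathcal O(n^{r-1}/\log n)$, and Remark 1 extends this to every greater depth. Take $\varepsilon$ small in (3). $\square$

### 4.4 ARBITRARY RANK PROFILES

**Lemma 6.** *For every step function and every profile, $V_\psi(n,\mathbf r)=\Omega(n\log n)$.*

**Lemma 7.** *Fix $\rho\ge2$. If $r_1,\dots,r_h\ge\rho$, then for every step function,*
$$V_\psi(n,\mathbf r)=\Omega_\rho\Big(\min\Big\{n^\rho,\ n\log n\sum_{l\le h}r_l\Big\}\Big).$$

**Theorem 4.** *Fix a step function $\psi$ and a number $a\ge2$. Let*
$$\mathsf C=\min_{1\le j\le L}\Big\{n\log n\sum_{l\le j}r_l+n^{r_j}\Big\}.$$
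*For all large $n$, and for all depths and profiles with $\mathsf C\le n^a$, we have $V_\psi(n,\mathbf r)=\Theta(\mathsf C)$. The constants depend only on $\psi$ and $a$.*

The hypothesis holds for every profile when $L\le n^{a-3}$. It holds at every depth when $r_1\le a-1$.

*Proof.* At a minimizing index $j$ we have $r_j\le a$. Hence $\Phi_j\le(p+1)^an^{r_j}$ and $P_j\le3n^a$, and Theorem 1 gives the upper bound.

For the lower bound, choose the integer $\rho$ with $n^{\rho-1}\le\mathsf C/4<n^\rho$. For large $n$ we have $2\le\rho\le a+1$. If $\mathsf C\le4\rho n\log n$, apply Lemma 6. Otherwise let $j$ be the first index with $r_j<\rho$, which exists because $r_L=1$. Then
$$\mathsf C\le n\log n\sum_{l<j}r_l+\rho n\log n+n^{\rho-1}\le n\log n\sum_{l<j}r_l+\mathsf C/2.$$
So $j\ge2$, and Lemma 7 with $h=j-1$ gives $V_\psi(n,\mathbf r)=\Omega(\mathsf C)$. $\square$

## 5 COMPARISON OF ARCHITECTURES

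**Depth.** For fixed $r\ge2$ and every $L\ge2$, Theorem 4 gives
$$V_\psi(n,r,L)=\Theta(\min\{nL\log n,\ n^r\}).$$
At rank one the order is $n\log n$ at every depth. By Theorem 3, sufficiently deep rank-$r$ networks with activation $Q_p$ have asymptotically the same VC dimension as one rank-$r$ layer followed by an arbitrary function.

**Rank.** At depth $L=\lceil n^\gamma\rceil$ with fixed $\gamma>0$, the order is $\min\{rn^{\gamma+1}\log n,\,n^r\}$ for all $2\le r\le n$. Up to $r=\gamma+1$, each extra unit of rank multiplies the VC dimension by order $n$. The linear dependence predicted by parameter counting begins only after that point.

**Position of a bottleneck.** Put one rank-one matrix at layer $j\ge2$ of an otherwise unconstrained network of polynomial depth. The VC dimension is then $\Theta(jn^2\log n)$, however many layers follow.

**Width against depth.** With $U=nL$ and fixed $r\ge2$, the largest possible order is $U\log U$. It is attained exactly when $n=\Omega((U\log U)^{1/r})$. Narrower networks lose capacity, whereas the ReLU upper bound of Anonymous (n.d.) is largest for the narrowest ones.

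## 6 CONCLUSION AND FUTURE WORK

With quantized activations, rank controls both how many labels a layer can store and how many unclassified inputs it can pass on. The first effect is linear in the rank and the second is exponential. Together they determine the order of the VC dimension under the hypothesis of Theorem 4.

We obtain the leading constant only for fixed rank and for the activations $Q_p$. Growing rank and nonuniform quantizers remain open. Our constructions also use very large weights, and we do not know how much of the ceiling survives when the weights are quantized too.

## REFERENCES

Anonymous. VC dimensions for deep neural networks with bounded-rank weight matrices. Manuscript, n.d.

P. Baldi and R. Vershynin. The capacity of feedforward neural networks. arXiv:1901.00434, 2019.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

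P. Bartlett, V. Maiorov and R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks. *NIPS*, 1998.

E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.

A. Calderbank, I. Daubechies, W. Sweldens and B.-L. Yeo. Wavelet transforms that map integers to integers. *Applied and Computational Harmonic Analysis*, 1998.

I. Kong, J. Chen, S. Langer and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.

M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler and J. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. arXiv:2406.16749, 2024.

A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.

Y. Wang and C. Scott. VC dimension of partially quantized neural networks in the overparametrized regime. *ICLR*, 2022.

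## A APPENDIX

### A.1 PROOF OF LEMMA 2

Represent a grid point $(x,y,w)$, together with a label bit $\beta$, by $(x+q\beta,y,w)$. Initially $\beta=0$. We use two stages for each strip $\langle q\rangle\times Y\times\{w^0\}$.

Let $y_0=\min Y$. Choose $a(x)\in\langle2^K\rangle$ whose $k$-th binary digit is the label of $(x,y_0+k,w^0)$ whenever $y_0+k\in Y$. Define the additive function
$$\mu=\mathbf 1[y\notin Y]+\sum_i\mathbf 1[w_i\ne w_i^0].$$
The first stage replaces $y$ by
$$y'=y+Ka(x)+2q\mu\in\langle2\rho q\rangle.$$
Since $y+Ka(x)<2q$, the point lies in the strip exactly when $y'<2q$. In that case $y'-y_0=Ka(x)+k$ with $k\in\langle K\rangle$, and this number determines the label. So some function $\chi(y')$ equals the label on the strip and vanishes elsewhere.

The second stage restores $y=(y'\bmod2q)-Ka(x)$ and adds $q\chi(y')$ to the first coordinate. The strips are disjoint, so $\beta$ stays in $\{0,1\}$.

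Both stages are additive, and their widths are at most $2q+2\rho q+(\rho-2)q=3\rho q$. The very last stage outputs the additive function $\beta+\chi(y')$ instead. $\square$

### A.2 PROOF OF LEMMA 3

Perturb each unit $\mathbf 1[f\cdot z\ge\theta]$ of $G_i$, without changing its values on $Z_i$, so that $f\cdot(o_{i'}-o_i)\ne0$ for all $i'\ne i$. Translate the unit by $Ro_i$. For large $R$ it is constant on every other cluster. Together, the translated units give the required map up to one constant vector per cluster.

Now choose $g$ such that the numbers $g\cdot o_i$ are distinct. For large $R$, the clusters project along $g$ into disjoint intervals. Then $J-1$ further units supply arbitrary constants on the clusters. $\square$

### A.3 PROOF OF LEMMA 4

Let $\Lambda=A\mathbb Z^r=N\mathbb Z^r$. By the choice of $t$, we have $t\mathbb Z^r\subset\Lambda$. The equation $\lfloor Nv\rfloor=y$ determines the integers $v_1,v_2,\dots$ in turn, so the floor map is a bijection from $\Lambda$ to $\mathbb Z^r$.

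For $i\in\langle t\rangle$, let $\lambda_j(i)$ be the point of $\Lambda$ with floor $ie_j$. By triangularity, its first $j-1$ coordinates are $0$, its $j$-th coordinate is $i$, and its later coordinates lie in $[0,1)$. Thus $\sum_j\lambda_j(b_j)\in b+[0,r)^r$, which gives the stated range of $\zeta$.

Suppose $\lfloor\zeta(x)\rfloor=\lfloor\zeta(\tilde x)\rfloor+mv$ with $v\in\mathbb Z^r$. The points $\zeta(x)$ and $\zeta(\tilde x)+mv$ lie in $\Lambda$ and have the same floor, so they are equal. Since $mv\in m_0\Lambda$, we get $A(c-\tilde c)\in m_0\Lambda=A(m_0\mathbb Z^r)$. Hence $c=\tilde c$, and
$$\sum_j\big(\lambda_j(b_j)-\lambda_j(\tilde b_j)\big)=tv.$$
If $j$ were the first index with $b_j\ne\tilde b_j$, the $j$-th coordinate of the left side would be $b_j-\tilde b_j$, which is not a multiple of $t$. So $x=\tilde x$. $\square$

### A.4 PROOF OF LEMMA 5

Let $w_i=(1,i,\dots,i^{r-1})^\top$ for $1\le i\le k$. For $I=\{i_1<\dots<i_r\}$, the matrix $H_I$ with columns $w_{i_j}$ is invertible. Its Gram matrix has a rational factorization
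$$H_I^\top H_I=N_ID_IN_I^\top,$$
where $N_I$ is unit lower triangular and $D_I=\operatorname{diag}(d_{I,1},\dots,d_{I,r})$ is positive.

We absorb the numbers $d_{I,j}$ with a multiplicative Følner set. Let $\mathcal P$ be the finite set of primes occurring in their numerators and denominators, and put
$$S=\Big\{\prod_{\pi\in\mathcal P}\pi^{e_\pi}:\ e_\pi\in\mathbb Z,\ |e_\pi|\le\tau\Big\}.$$
For each $d_{I,j}$, the proportion of $s\in S$ with $d_{I,j}/s\in S$ tends to 1 as $\tau\to\infty$.

The families are the $\kappa=k|S|$ pairs $(i,s)$. Let $\mathcal B$ consist of the sets $B=\{(i_1,s_1),\dots,(i_r,s_r)\}$ with $i_1<\dots<i_r$ and $d_{I,j}/s_j\in S$ for all $j$. Obtain $B^*$ by replacing each $s_j$ with $d_{I,j}/s_j$. This is an involution of $\mathcal B$. As $\tau\to\infty$, we have $|\mathcal B|=(1-o(1))\binom kr|S|^r$. Taking first $k$ and then $\tau$ large gives the required size.

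Choose a positive integer $M$ that clears the denominators of all the numbers $(N_I)_{j'j}\,s/s'$ with $s,s'\in S$. Set
$$u_{(i,s)}=M^is^{-1}w_i,\qquad f_{(i,s)}=M^{-i}s^{-1}w_i.$$
For $B\in\mathcal B$ put $E=\operatorname{diag}(M^{i_j}/s_j)$. Then $U_B=H_IE$ and $F_{B^*}=(D_IE)^{-1}H_I^\top$, so
$$F_{B^*}U_B=\big[(D_IE)^{-1}N_I(D_IE)\big]\,\big[E^{-1}N_I^\top E\big].$$
The first factor is rational and unit lower triangular. The second is unit upper triangular. For $j<j'$, its $(j,j')$ entry is $(N_I)_{j'j}M^{i_{j'}-i_j}s_j/s_{j'}$, which is an integer. So the second factor lies in $GL_r(\mathbb Z)$. $\square$

### A.5 PROOF OF LEMMA 6

Take $q=n-1$ and the inputs $(e_x,k)\in\mathbb R^n$, where $x\in\langle q\rangle$ and $k\in\langle K\rangle$. Store the labels as the binary digits of numbers $a(x)\in\langle2^K\rangle$. The linear map $(e_x,k)\mapsto Ka(x)+k$ takes at most $K2^K\le n$ values, and its value determines the label. One stage therefore outputs the label. $\square$

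### A.6 PROOF OF LEMMA 7

Let $q$ be a power of two with $n/(16\rho)<q\le n/(8\rho)$, and take $n$ so large that $K\ge10$. Put $\Sigma=\sum_{l\le h}r_l$. Note that $h<L$.

First suppose $\Sigma\le8\rho h$. If $h=1$, use Lemma 6. Otherwise apply Lemma 2 to $\min\{\lfloor h/2\rfloor,\,q^{\rho-2}\lfloor q/K\rfloor\}$ disjoint strips of size $qK$.

Now suppose $\Sigma>8\rho h$. The layers with $r_l\ge4\rho$ contribute at least $\Sigma/2$ to the sum. Each of them will label its own box in $\langle q\rangle^\rho$.

**Boxes.** For such a layer put $s_l=\min\{\lfloor(r_l-\rho)/2\rfloor,\bar s\}$. Here $\bar s=q/2$ if $\rho\ge3$, and $\bar s=\lfloor q/(2K)\rfloor$ if $\rho=2$. The box has shape $q\times s_l\times K\times1\times\dots\times1$ if $\rho\ge3$, and $q\times s_lK$ if $\rho=2$. In both cases its size is
$$qs_lK=\Omega_\rho(\min\{n^\rho,\,r_ln\log n\}).$$

For $\rho=2$, place the boxes consecutively along the second axis. For $\rho\ge3$, do the same inside disjoint slabs of shape $q\times q\times K\times1\times\dots\times1$, opening a new slab whenever the next box does not fit. Either all boxes are placed, or at least a quarter of the grid is covered. The placed boxes thus have total size $\Omega_\rho(\min\{n^\rho,\Sigma n\log n\})$.

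**Labeling one box.** Write $s=s_l$ and give the box coordinates $(x,i,k)\in\langle q\rangle\times\langle s\rangle\times\langle K\rangle$. Each is a function of a single grid coordinate, and we extend it to the whole grid with the same range. Let $\mu$ count the grid coordinates that fall outside the corresponding sides of the box. This function is additive.

We construct a function $\chi$ from the grid to $\{0,1\}$ that vanishes off the box. It uses at most $2q$ threshold units, whose arguments are affine in at most $2s$ additive functions. It can realize any labeling of a fixed subset containing at least a quarter of the box.

*Case $s\le\sqrt q$.* Store the labels in numbers $a_i(x)\in\langle2^K\rangle$. For $i'\in\langle s\rangle$ set
$$g_{i'}=Ka_{i'}(x)+k-q\big(\mu+\mathbf 1[i\ne i']\big).$$
This additive function is negative unless the point is in the box and $i=i'$. In that case it lies in $\langle K2^K\rangle$ and determines the label. The $sK2^K\le q$ units $\mathbf 1[g_{i'}\ge\nu]$, with $\nu\in\langle K2^K\rangle$, therefore realize every labeling of the box.

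*Case $s>\sqrt q$.* We encode labels by permutations, in the spirit of Sakurai (1993) and Maass (1994). Given permutations $\pi_i$ of $\langle q\rangle$, set
$$g_\nu=x-\pi_i^{-1}(\nu)+q\big(\mu+1-\operatorname{bit}_k(\nu)\big),\qquad \chi=\sum_{\nu\in\langle q\rangle}\big(\mathbf 1[g_\nu\ge0]-\mathbf 1[g_\nu\ge1]\big).$$
The integer $g_\nu$ vanishes exactly when $\mu=0$, $\nu=\pi_i(x)$ and $\operatorname{bit}_k(\nu)=1$. So $\chi=\operatorname{bit}_k(\pi_i(x))$ on the box and $\chi=0$ elsewhere. Every $g_\nu$ is affine in $x+q\mu$ and the indicators of the values of $i$ and $k$. These are $1+s+K\le2s$ additive functions.

Let $N=qsK$. Permuting within consecutive groups of $2^K$ integers already gives
$$\big((2^K)!\big)^{sq/2^K}\ge(2^K/e)^{sq}\ge2^{0.85N}$$
distinct labelings. By the Sauer–Shelah lemma, a family that shatters no set larger than $N/4$ has at most $\sum_{d\le N/4}\binom Nd\le2^{0.82N}$ members. Hence a subset of size at least $N/4$ is shattered.

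**Assembly.** Stage $l\le h$ receives $(w_1+q\beta,w_2,\dots,w_\rho)$, where $w$ is the grid point and $\beta$ is the label accumulated so far. If layer $l$ has a placed box, the stage also receives the additive functions needed for its $\chi$. Its input dimension is then at most $\rho+2s_l\le r_l$.

The stage uses $(\rho+1)q$ units to reproduce the state and to compute the additive functions needed next. It uses at most $2q$ more to add $q\chi$ to the first coordinate. Its width is at most $n$, and $\beta$ stays in $\{0,1\}$ because the boxes are disjoint. Stage $h$ outputs the updated $\beta$.

Finally, present each input by the one-hot encodings of its $\rho$ coordinates. This takes $\rho q\le n$ dimensions and makes every additive function linear, so $G_0$ can supply the input of the first stage. The boxes are labeled independently, so the union of their shattered subsets is shattered. $\square$
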